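# A Sharp Learning Threshold for Dependency Structure Search Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive structure is a standard remedy for high dimension in Bayesian optimization. When the dependency graph on $D$ parameters is Erdős–Rényi with edge probability $p$, Rajpal, Tran, Zhang and Low use Hessian queries to obtain regret of roughly $N\sqrt T$, where $N=D^{\frac12\log_{1/p}D}$. For the RBF kernel we obtain regret $\widetilde O(D^{3/2}\sqrt T)$ plus a term independent of $T$, using function values only. We also determine the exact exponent of the horizon at which learning begins. It is $N^{2q-q^2}$, for an explicit constant $q$ of the kernel. Before this horizon, every algorithm has regret within a factor $O(\log\log D)$ of the worst possible, even given the graph and exact Hessians. After it, our algorithm beats the worst possible regret by a power of $D$. At unit lengthscale the exponent $2q-q^2$ is about $0.146$, although the objective has $N^{1+o(1)}$ independent components.

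## 1 Introduction

Policy search tunes the parameters of a decision making model from the reward that the model collects. When reward is sparse, gradients say little, and Bayesian optimization (BO) is a natural substitute. Its weakness is dimension, and a common response is to write the objective as a sum of functions of few parameters.

Rajpal et al. (2023) take one summand for each maximal clique of an unknown graph $\mathcal G\sim G(D,p)$. Their algorithm, DSS-GP-UCB, recovers $\mathcal G$ from noisy Hessians and then runs GP-UCB. With $L=\log_{1/p}D$, their main result (their Theorem 2) is
$$R_T=\widetilde O\Big(\sqrt{T\beta_T\,D^{L+5}\,\gamma_T^k(4L+c_\gamma)}\Big).\tag{1}$$
Here $\beta_T$ is the confidence parameter and $\gamma_T^k(d)$ is the information gain of the base kernel in $d$ dimensions. The factor $N=D^{L/2}$ multiplies $\sqrt T$ at every horizon, and no lower bound accompanies it.

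Bound (1) pays for every maximal clique separately. This is wasteful. A typical maximal clique has about $L$ vertices, but most of its variance comes from interactions among about $qL$ of them, for a constant $q<1$. Each such interaction is shared by many cliques and can be learned once. We show that the number of these interactions is the true cost of learning. Our contributions are the following.

- We replace the coefficient of $\sqrt T$ in (1) by $D^{3/2}$, up to logarithms, with an explicit additive term (Theorem 2). The algorithm needs no Hessians (Theorem 1).
- We prove that $N^{2q-q^2-o(1)}$ adaptive queries are needed to find any nearly optimal point (Theorem 3). An exponent of order $\log D$ is therefore unavoidable.
- We show that the two bounds meet at a sharp threshold (Corollary 1).

## 2 Background

**Bayesian optimization:** At step $t$ an algorithm chooses $x_t\in\Theta=[0,1]^D$ and observes $v(x_t)$ with independent $\mathcal N(0,\sigma^2)$ noise. Its cumulative regret is $R_T=\sum_{t\le T}(v(x^*)-v(x_t))$, where $x^*$ maximizes $v$.

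**Additive decomposition:** Let $C$ range over the $M$ maximal cliques of a graph $\mathcal G$ on $[D]$, and let $\Gamma(a)$ be the neighbourhood of $a$. The normalized additive RBF kernel and its metric are
$$K(x,y)=\frac1M\sum_C e^{-|x_C-y_C|^2/(2\ell^2)},\qquad d(x,y)^2=2-2K(x,y),$$
where $|\cdot|$ is the Euclidean norm.

**Conventions:** The numbers $p\in(0,1)$ and $\ell,\sigma>0$ are fixed and known, and $D\to\infty$. "With high probability" (w.h.p.) means with probability tending to one. Implied constants, and positive constants written $c$, depend only on fixed parameters and never on $D$ or $T$. Throughout, $L=\log_{1/p}D$ and $N=D^{L/2}$.

## 3 Related work

**Additive BO:** Kandasamy et al. (2015) treat disjoint groups and Rolland et al. (2018) treat overlapping ones. Ziomek and Bou-Ammar (2023) use random trees and pay for the mismatch. The closest work is Rajpal et al. (2023), whose model we adopt. Their bound can be sharpened with known tools. Information gain is essentially subadditive (Krause and Ong, 2011), so the analysis of Srinivas et al. (2010) gives $\widetilde O(\sqrt{T\beta_TM\gamma_T^k})$ for the kernel $K$. This is the best dimension-explicit guarantee we know for the model. Since $M=N^{1+o(1)}$, it is vacuous until $T\approx N$.

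**BO in fixed dimension:** Scarlett (2018), Iwazaki (2025), and Takeno and Iwazaki (2026) use quadratic growth near $x^*$ to obtain $\widetilde O(\sqrt T)$ regret. Zheng (2026) obtains expected regret $O(\sqrt T\log\log T)$ for the RBF kernel. These results hide the dependence on dimension in their constants. That dependence is our subject, and we do not improve their logarithmic factors.

**Borrowed tools:** Detecting edges by mixed differences is differential grouping (Omidvar et al., 2014). Designing queries for differences follows Soare et al. (2014), and our last stage is variance-based elimination as in Li and Scarlett (2022). Lemma 6 uses the determinant splitting of Vakili et al. (2021). Our expansions are forms of the Hoeffding (ANOVA) decomposition. The clique counts in Lemma 1 are classical (Bollobás and Erdős, 1976; Olejár and Toman, 1997), and its weighted part resembles the Chernoff bounds of Dikstein and Hopkins (2024). Lemma 2 is close to the spacing formula of Azaïs et al. (2024) and to the near-maximizer bounds of Block et al. (2022) and Ota (2026).

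## 4 Design

### 4.1 The model and its exponents

**Assumption 1.** $\mathcal G\sim G(D,p)$ and, given $\mathcal G$, $v=sf$ with $f\sim\mathrm{GP}(0,K)$. Either $s=\sqrt M$ or $s=1$, and the algorithm knows which.

The case $s=\sqrt M$ is the prior in Assumption 1 of Rajpal et al. with the RBF kernel, for which they verify their hypotheses. The case $s=1$ is the usual unit-variance normalization. In both cases every algorithm satisfies w.h.p., by (6) below, the *trivial bound*
$$R_T=O\big(sT\sqrt{D\log L}\big).\tag{2}$$

Define
$$q=1-\int_0^1\!\!\int_0^1e^{-(t-u)^2/(2\ell^2)}\,du\,dt,\qquad g(t)=\int_0^1e^{-(t-u)^2/(2\ell^2)}\,du-(1-q),$$
$$\tau(\alpha)=2\alpha-\alpha^2,\qquad I(\alpha)=\alpha\log_{1/p}\frac\alpha q+(1-\alpha)\log_{1/p}\frac{1-\alpha}{1-q}.$$
Informally, there are $N^{\tau(\alpha)}$ interactions of order $\alpha L$, and they carry a fraction $D^{-I(\alpha)}$ of the variance.

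For $0\le\iota<I(1)$, set $\tau_\iota=\tau(\alpha)$, where $\alpha\in[q,1)$ solves $I(\alpha)=\iota$. For $\iota\ge I(1)$, set $\tau_\iota=1$. Then $\tau_\iota$ is continuous and nondecreasing, $\tau_0=2q-q^2$, and $\tau_1<1$ exactly when $q<p$.

### 4.2 Dependency structure search without Hessians

The informal picture is accurate only at points whose coordinates are spread evenly. Let $\mathcal U$ consist of the $2D$ sets $\{b\in\Gamma(a):b<a\}$ and $\{b\in\Gamma(a):b>a\}$. For $\eta>0$, define the *balanced grid*
$$\mathcal X=\Big\{x\in\Theta\cap D^{-3}\mathbb Z^D:\ \Big|\sum_{b\in U}g(x_b)\Big|\le\eta D\ \text{ for all }U\in\mathcal U\Big\}.$$

**Algorithm 1** (parameters $\iota,\eta$). Posteriors refer to $f$ and use the estimated graph and the observations of Stages 2 and 3. The current posterior mean is $\mu$.

1. *Structure.* Query each of the points $0$, $e_a$ and $e_a+e_b$ ($a<b$) exactly $D^9$ times. Declare $ab$ an edge if the resulting estimate of $v(0)-v(e_a)-v(e_b)+v(e_a+e_b)$ exceeds $D^{-4}$ in absolute value.
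2. *Global search.* While $f(x)-f(y)$ has posterior variance above $D^{-\iota}d(x,y)^2$ for some $x,y\in\mathcal X$, query both points of the first such pair in a fixed order. Then let $\hat x$ maximize $\mu$ on $\mathcal X$. If $\iota\le1$, query $\hat x$ from now on.
3. *Local search.* If $\iota>1$, let $A_0=\{x\in\Theta:|x-\hat x|^2\le D/L\}$. In phase $i=0,1,\dots$, query points of $A_i$ with posterior standard deviation above $2^{-i}$ until none remain. Then, with $b_i=\sqrt{(i+1)D\log D}$, set
$$A_{i+1}=\{x\in A_i:\ \mu(x)\ge\max\nolimits_{A_i}\mu-2b_i2^{-i}\}.$$

**Theorem 1.** *Under Assumption 1, Stage 1 makes at most $D^{11}$ queries and recovers $\mathcal G$ w.h.p.*

### 4.3 Regret

**Theorem 2.** *Let Assumption 1 hold. Fix $\iota\in(0,2]$ and $\varepsilon>0$, and put $N_*=N^{\min\{\tau_\iota+\varepsilon,\,1\}}$. For every small enough fixed $\eta>0$, Algorithm 1 satisfies w.h.p., simultaneously for all $T\ge1$,*
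$$R_T\le sN_*+\begin{cases}sT\,D^{1/2-\iota}\log D&\text{if }\iota\le1,\\[2pt] D^{3/2}\sqrt T\,\log^4(DT)&\text{if }\iota>1.\end{cases}$$

The proof has three steps. First, on the balanced grid the increments of $f$ are close to a space spanned by low-order interactions, which bounds the length of Stage 2. Second, a Gaussian comparison shows that missing a fraction $D^{-\iota}$ of the variance loses only that fraction of the expected maximum. Third, a quadratic growth bound with explicit dependence on $D$ places $x^*$ in $A_0$ when $\iota>1$.

### 4.4 A matching lower bound

**Theorem 3.** *Let Assumption 1 hold and fix $0<\kappa<\tau_0$. There is $c>0$ such that the following holds for every algorithm, even one that knows $\mathcal G$ and observes $v$, $\nabla v$ and $\nabla^2v$ exactly at each query. W.h.p.,*
$$v(x^*)-v(x_t)\ge c\,s\sqrt{D/\log L}\qquad\text{for all }t\le N^\kappa.$$

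The difficulty is adaptivity, since an algorithm may confine itself to a region where $f$ is simple. We show that $N^\kappa$ queries, however chosen, are informative about only an exponentially small fraction of the cube. We then show that this fraction contains no nearly optimal point.

Taking $\iota$ and $\varepsilon$ small in Theorem 2 gives the threshold.

**Corollary 1.** *Fix $\kappa>0$ and let $T=\lfloor N^\kappa\rfloor$. If $\kappa<2q-q^2$, then w.h.p. the regret of any algorithm is within a factor $O(\log\log D)$ of the trivial bound (2). If $\kappa>2q-q^2$, then Algorithm 1 with suitable parameters has $R_T\le sTD^{1/2-c}$ w.h.p.*

All proofs are in the Appendix.

## 5 Validation

We report no experiments, and instead compare the guarantees directly.

### 5.1 Comparison with earlier bounds

Take $\iota>1$ and combine Theorem 2 with (2), using $\min\{a,b\}\le\sqrt{ab}$. This gives
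$$R_T=\widetilde O\big((D^{1/4}s\sqrt{N_*}+D^{3/2})\sqrt T\big).$$
Since $s\sqrt{N_*}\le N$ w.h.p., this improves (1) at every horizon. The improvement is quasi-polynomial in $D$ at every horizon if $s=1$ or $q<p$. For $T\ge N^3$ the bound of Theorem 2 is simply $\widetilde O(D^{3/2}\sqrt T)$.

The table takes $s=\ell=1$ and $p=1/2$, so that $q\approx0.0757$. Exponents are rounded and lower-order factors are omitted.

| | Horizon needed to beat (2) by a power of $D$ | Bound for all $T$ |
|---|---|---|
| Rajpal et al. | $N^2$ | $N\sqrt T$ |
| GP-UCB with subadditive gain | $N$ | $\sqrt{NT}$ |
| Theorem 2 | $N^{0.146}$ | $N^{0.772}+D^{3/2}\sqrt T$ |
| Any algorithm (Theorem 3) | at least $N^{0.146}$ | at least $\min\{T,N^{0.146}\}$ |

### 5.2 Tightness and scope

The exponent in Corollary 1 is exact. For the additive term that accompanies $\widetilde O(D^{3/2}\sqrt T)$, we show only that the best exponent lies in $[\tau_0,\tau_1]$. This interval shrinks to a point as $p\to1$. It also does so as $\ell\to0$, because $1-\tau_0=(1-q)^2\le2\pi\ell^2$.

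We do not claim that $D^{3/2}$ is optimal. Our results concern RBF kernels and are asymptotic in $D$. They count queries and say nothing about computation.

## 6 Conclusion

On a dense random dependency graph, the quasi-polynomial cost of BO is unavoidable, but it is paid only once. The onset of learning is set by the number of cliques of size $qL$, which is far smaller than the number of maximal cliques. Neither Hessians nor knowledge of the graph changes its exponent. Closing the gap between $\tau_0$ and $\tau_1$, and treating Matérn kernels, remain open.

## A On the Random Dependency Graph

Call a clique *regular* if it has at most $L+L^{2/3}$ vertices. For vertex weights $h$, write $h(U)=\sum_{a\in U}h_a$.

**Lemma 1.** *W.h.p. $\mathcal G$ has the following properties.*

*(a) All degrees are at least $pD/2$, and all cliques have at most $3L$ vertices. Also $M=N^{1+o(1)}$ and $M\le ND^{-\omega(1)}$. At most a fraction $D^{-\omega(1)}$ of the maximal cliques are irregular.*

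*(b) Each clique $S$ with $|S|\le2$ lies in at least $MD^{-|S|-o(1)}$ maximal cliques.*

*(c) For fixed $\alpha\in(0,1)$, at most $N^{\tau(\alpha)+o(1)}$ cliques have size at most $\alpha L$. Each set of size at least $\alpha L$ lies in at most $N^{1-\tau(\alpha)+o(1)}$ regular maximal cliques.*

*(d) For fixed $H\ge1$, uniformly in $h\in[1/H,H]^D$ and $a\in[D]$,*
$$\frac1M\sum_C\prod_{b\in C}h_b\le D^{o(1)}\Big(\frac{h([D])}D\Big)^L,\qquad \frac1M\sum_{C\ni a}\prod_{b\in C\setminus a}h_b\le D^{-1+o(1)}\Big(\frac{h(\Gamma(a))}{|\Gamma(a)|}\Big)^L.$$

*Proof.* **Counting.** Let $r=\lfloor L-L^{1/4}\rfloor$, so that $\log(Dp^r)$ has order $L^{1/4}$. By Chernoff's bound and a union bound over $e^{O(L^2)}$ sets, w.h.p. every set of $j\le r$ vertices has $(1\pm1/L)Dp^j$ common neighbours. Hence maximal cliques have more than $r$ vertices. Moreover, for $0\le j\le k\le r$, the number of $k$-cliques containing a given $j$-clique is within a constant factor of
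$$\frac1{(k-j)!}\prod_{i=j}^{k-1}Dp^i=N^{\tau(k/L)-\tau(j/L)+o(1)}.\tag{3}$$

Put $Z_k=D^kp^{\binom k2}/k!$, which bounds the expected number of $k$-cliques. We have $Z_r=N^{1+o(1)}$ and $Z_r\le N\sqrt D/r!=ND^{-\omega(1)}$. Since $Z_{k+1}/Z_k\le p^{k-L}$, we have $Z_k\le Z_re^{-cL^{4/3}}$ for $k>L+L^{2/3}$. Also $Z_{\lceil3L\rceil}\to0$. By Markov's inequality, w.h.p. no clique has more than $3L$ vertices and at most $Z_rD^{-\omega(1)}$ cliques are irregular. As $2^{3L}=D^{O(1)}$, the irregular cliques together contain at most $Z_rD^{-\omega(1)}$ cliques of size $r$.

An $r$-clique has $e^{O(L^{1/4})}$ common neighbours, so it lies in at most $e^{O(L^{1/4+2/3})}=D^{o(1)}$ regular cliques. It lies in at least one maximal clique. A regular maximal clique contains between $1$ and $L^{O(L^{2/3})}=D^{o(1)}$ cliques of size $r$. Double counting gives $M=Z_rD^{o(1)}$. The same double counting among cliques containing a given set, together with (3), gives (b) and (c).

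**Weights.** For $U\subseteq[D]$, consider the adjacency matrix of $\mathcal G[U]$ minus its expectation. W.h.p. its norm is $O(\sqrt{|U|\log D})$ for all $U$. This follows from Hoeffding's inequality for the quadratic form, a $1/4$-net of size $9^{|U|}$, and a union bound over the at most $D^{|U|}$ sets of each size. Applying the matrix to $h$ gives
$$\sum_{a\in U}\big(h(U\cap\Gamma(a))-p\,h(U\setminus a)\big)^2=O(|U|^2\log D).$$
Call $a\in U$ *bad* if $h(U\cap\Gamma(a))>(1+L^{-2})p\,h(U)$. Since $h(U)\ge|U|/H$, each $U$ has $O(L^5)$ bad vertices.

Let $\Sigma_j(U)$ be the sum of $\prod h_b$ over the ordered $j$-cliques in $U$. We claim that
$$\Sigma_j(U)\le(1+3/L)^ju^jp^{\binom j2}\qquad\text{whenever }j\le r,\ u\ge h(U),\ up^j\ge L^7.$$
The case $j=0$ is trivial. For the induction step, write $\Sigma_j(U)=\sum_{a\in U}h_a\Sigma_{j-1}(U\cap\Gamma(a))$. Apply the hypothesis with $u$ for bad $a$, and with $(1+L^{-2})pu$ for the others. The result is at most
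$$(1+3/L)^{j-1}u^jp^{\binom j2}\Big[(1+L^{-2})^{j-1}+\frac{O(L^5)}{up^{j-1}}\Big],$$
and the bracket is at most $1+3/L$.

Use the claim with $u=h(U)$ and $(U,j)=([D],r)$ or $(\Gamma(a),r-1)$. If $\bar h$ is the mean of $h$ on $U$, the unordered sums are $O(Z_r\bar h^r)$ and $O(rZ_r\bar h^{r-1}/D)$ respectively. Assign to each regular maximal clique an $r$-subclique, containing $a$ in the second case. Each subclique is used at most $D^{o(1)}$ times, and the product of weights changes by a factor at most $H^{O(L^{2/3})}=D^{o(1)}$. Irregular cliques contribute at most $H^{3L}D^{-\omega(1)}$ to the averages, which is negligible. This proves (d). ∎

From now on we condition on a graph with these properties. All estimates are uniform over such graphs.

## B On the Maximum of the Process

The inequalities $u/(1+u)\le1-e^{-u}\le u$ and Lemma 1(a,b) give
$$D^{-1-o(1)}|x-y|^2\le d(x,y)^2\le3L\ell^{-2}\|x-y\|_\infty^2.\tag{4}$$

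We use three standard facts about continuous centered Gaussian processes on compact sets.

- *Slepian.* If $Z$ and $Z'$ have equal variances and $\mathrm{Cov}\,Z\le\mathrm{Cov}\,Z'$ pointwise, then $\max Z$ stochastically dominates $\max Z'$.
- *Sudakov–Fernique.* If every increment of $Z$ has variance at least that of the same increment of $Z'$, then $\mathbb E\max Z\ge\mathbb E\max Z'$.
- *Dudley and Borell–TIS.* Let $Z$ be indexed by a subset of $\Theta$ or $\Theta^2$, with standard deviations at most $\epsilon\le1$ and $\|Z_x-Z_y\|_{L^2}=O(\sqrt L\|x-y\|_\infty)$. Then
$$\mathbb E\max|Z|=O\big(\epsilon\sqrt{D\log(L/\epsilon)}\big),\qquad\mathbb P\big(\max|Z|>\mathbb E\max|Z|+\epsilon u\big)\le e^{-u^2/2}.\tag{5}$$

Let $F$ be a large enough constant multiple of $\sqrt{D\log L}$. Applying (5) to $f$ and to its increments gives
$$\mathbb E\max|f|\le F,\qquad\mathbb P(\max|f|>F)\le L^{-D},\tag{6}$$
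and, w.h.p. for $k\in\{1,3\}$,
$$|f(x)-f(y)|\le D^{1-k}\quad\text{whenever }\|x-y\|_\infty\le D^{-k}.\tag{7}$$

**Lemma 2.** *Let $A\subseteq\Theta$ be compact, $X=\max_Af$, $\Delta>0$ and $u\in[-\infty,\infty)$. With probability at least $\mathbb E[e^{-\Delta X-\Delta^2/2}\mathbf 1\{X>u\}]$, some $x\in A$ satisfies*
$$f(x)\ge u+\Delta\qquad\text{and}\qquad f(x)-f(y)\ge\Delta(1-K(x,y))\ \text{ for all }y\in A.$$

*Proof.* First let $A$ be finite. Let $E_x$ be the set of functions on $A$ whose unique maximizer is $x$ and whose maximum exceeds $u$. The events $\{f-\Delta K(x,\cdot)\in E_x\}$ are disjoint, since each makes $x$ the unique maximizer of $f$. Each implies the conclusion. By the Cameron–Martin formula, the law of $f-\Delta K(x,\cdot)$ has density $e^{-\Delta f(x)-\Delta^2/2}$ with respect to the law of $f$. Ties have probability zero, so summing over $x$ gives the bound.

In general, take finite sets increasing to a dense subset of $A$. If the conclusion holds for infinitely many of them, it holds for $A$ by compactness and continuity. Fatou's lemma finishes the proof. ∎

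Take $A=\Theta$, $u=-\infty$ and $\Delta=1/(\sqrt D\log D)$. By Jensen's inequality, the probability is at least $e^{-\Delta F-\Delta^2/2}\to1$. With (4), we obtain w.h.p.
$$f(x^*)-f(y)\ge D^{-3/2-o(1)}|y-x^*|^2\qquad\text{for all }y\in\Theta.\tag{8}$$

For a fixed integer $m$, divide $\Theta$ into $m^D$ closed *cells* of side $1/m$. The next lemma shows that an exponentially small fraction of the cells is unlikely to contain a nearly optimal point.

**Lemma 3.** *Fix $\gamma>0$ and then a large enough $m$. There is a level $u$, depending on $\mathcal G$ but not on $f$, such that $\mathbb P(\max_Bf>u)\le m^{-D}e^{\gamma D}$ for every cell $B$, while w.h.p. $f(x^*)\ge u+\gamma D/(8F)$.*

*Proof.* By stationarity, $X=\max_Bf$ has the same law for every translate $B\subseteq\Theta$ of a cell. Let $\pi=m^{-D}e^{\gamma D}$, and let $u$ be least with $\mathbb P(X>u)\le\pi$. Then $\mathbb P(X>u-1)>\pi$, and $|u|\le F$ by (6). Put $\Delta=\gamma D/(4F)$, so that $\Delta^2=o(D)$. Lemma 2 and (6) give
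$$\mathbb P(X\ge u-1+\Delta)\ge(\pi-L^{-D})e^{-\Delta F-\Delta^2/2}\ge m^{-D}e^{\gamma D/2}.\tag{9}$$

Place $m-1$ intervals of length $1/m$ in $[0,1]$, with gaps at least $m^{-2}$. For small $\zeta>0$, a Hamming ball of radius $\zeta D$ in $[m-1]^D$ has at most $e^{\gamma D/8}$ elements. Greedy selection therefore yields at least $(m-1)^De^{-\gamma D/8}\ge m^De^{-\gamma D/4}$ products of these intervals, any two differing in at least $\zeta D$ coordinates. For $x,y$ in different boxes, Lemma 1(d) with $h_a=e^{-(x_a-y_a)^2/(2\ell^2)}$ gives $K(x,y)\le\delta:=D^{-c}$.

On the $i$th box define $f'=\sqrt{1-\delta}\,f_i+\sqrt\delta\,Z$, where the $f_i$ are independent copies of $f$ and $Z$ is an independent standard normal. Then $f'$ has unit variances and covariances at least $K$. By (9), with probability at least $1-\exp(-e^{\gamma D/4})$ some $f_i$ reaches $u-1+\Delta$ on its box. Since $\delta F+1=o(\Delta)$, w.h.p. $\max f'\ge u+\Delta/2$. Slepian's inequality transfers this to $f$. ∎

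As a consequence, for each fixed $\eta>0$, w.h.p.
$$\max\nolimits_{\mathcal X}f\ge f(x^*)-D^{-2}.\tag{10}$$
To see this, note that $g$ is Lipschitz, $|g|\le1$ and $\int_0^1g=0$. For large $m$, if $|\sum_{b\in U}g(x_b)|>\eta D/2$ somewhere in a cell, then this quantity exceeds $\eta D/4$ throughout the cell. By Hoeffding's inequality, the cells where this happens for some $U\in\mathcal U$ form a fraction at most $4De^{-\eta^2D/32}$. Lemma 3 with $\gamma=\eta^2/64$ and a union bound show that w.h.p. none of them contains $x^*$. The grid point nearest to $x^*$ then lies in $\mathcal X$, and (7) gives (10).

## C Proof of Theorem 1

Stage 1 uses at most $D^2$ distinct points, which gives the query count. Write $v$ as a sum of independent processes, one for each maximal clique. A clique contributes to the mixed difference for $ab$ only if it contains both $a$ and $b$. It then contributes variance $s^2(2-2e^{-1/(2\ell^2)})^2/M$.

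Thus the mixed difference vanishes for a non-edge. For an edge it is Gaussian with variance at least $D^{-2-o(1)}$, by Lemma 1(b). So it lies in $[-2D^{-4},2D^{-4}]$ with probability at most $D^{-3+o(1)}$. The estimation error has variance $4\sigma^2D^{-9}$ and exceeds $D^{-4}$ in absolute value with probability at most $2e^{-D/(8\sigma^2)}$. A union bound over pairs completes the proof. ∎

## D Proof of Theorem 2

We first represent $f$ in a feature space and then prove three helper lemmas. In the space $\mathcal H$ of square-summable sequences, let
$$\varphi(t)=\Big(e^{-t^2/(2\ell^2)}\frac{(t/\ell)^n}{\sqrt{n!}}\Big)_{n\ge0},\qquad\Phi(x)=M^{-1/2}\bigoplus_C\bigotimes_{a\in C}\varphi(x_a).$$
Then $\|\varphi\|=1$, $\varphi$ is $1/\ell$-Lipschitz, and $\langle\Phi(x),\Phi(y)\rangle=K(x,y)$. So $f(x)=W(\Phi(x))$ for an isonormal Gaussian process $W$.

Put $\bar\varphi=\int_0^1\varphi$. Then $\|\bar\varphi\|^2=1-q$ and $g(t)=\langle\bar\varphi,\varphi(t)-\bar\varphi\rangle$. Hence, for complex $z$,
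$$\|\bar\varphi+z(\varphi(t)-\bar\varphi)\|^2=1-q+q|z|^2+2(\operatorname{Re}z-|z|^2)\,g(t).\tag{11}$$
For $\lambda_\alpha=\frac{\alpha(1-q)}{q(1-\alpha)}$, direct calculation gives
$$\lambda_\alpha^{-\alpha L}(1-q+q\lambda_\alpha)^L=D^{-I(\alpha)}.\tag{12}$$

Given centers $\psi_a\in\mathcal H$ of norm at most one, expand
$$\Phi_z(x)=M^{-1/2}\bigoplus_C\bigotimes_{a\in C}\big(\psi_a+z(\varphi(x_a)-\psi_a)\big)=\sum_{j\le3L}z^j\Phi^{(j)}(x),$$
so that $\Phi_1=\Phi$. We use Cauchy's estimate: the $j$th coefficient of a Hilbert-valued polynomial $P$ has squared norm at most $\lambda^{-j}\max_{|z|^2=\lambda}\|P(z)\|^2$.

**Lemma 4.** *Fix $\alpha\in(0,1)$ and the centers.*

*(a) Some subspace of dimension at most $N^{\tau(\alpha)+o(1)}$ is within $D^{-10}$ of $\sum_{j\le\alpha L}\Phi^{(j)}(x)$ for all $x\in\Theta$.*

*(b) Some subspace of dimension at most $MD^{O(1)}$ is within $D^{-10}$ of $\Phi(x)$ for all $x\in\Theta$.*

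*Proof.* (a) Let $\varphi_n$ keep the first $n=\lceil L^2\rceil$ coordinates of $\varphi$, so that $\|\varphi-\varphi_n\|\le D^{-\omega(1)}$ on $[0,1]$. Each block $C$ of the sum consists of at most $2^{3L}$ tensor products, each with at most $3L$ factors of norm at most $2$. So replacing $\varphi$ by $\varphi_n$ changes the sum by $D^{-\omega(1)}$.

After the replacement, the vector is a sum over cliques $S$ with $|S|\le\alpha L$ of fixed linear images of $\bigotimes_{a\in S}(\varphi_n(x_a)-\psi_a)$. Each such tensor lies in a fixed space of dimension at most $(n+1)^L=N^{o(1)}$. Apply Lemma 1(c).

(b) In $\bigotimes_{a\in C}\varphi(x_a)$, the coordinates of total degree above $n$ have squared norm $\mathbb P(\mathrm{Poisson}(|x_C|^2/\ell^2)>n)\le e^{6L/\ell^2-n}$. So some $n=O(L)$ suffices, and each block keeps at most $2^{n+3L}=D^{O(1)}$ coordinates. ∎

**Lemma 5.** *For small enough $\eta$, there is a subspace $V$ of dimension at most $N_*D^{-\omega(1)}$ such that*
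$$\operatorname{dist}(\Phi(x)-\Phi(y),V)\le\tfrac14D^{-\iota/2}d(x,y)\qquad\text{for all }x,y\in\mathcal X.$$

*Proof.* Distinct points of $\mathcal X$ have $d(x,y)\ge D^{-4}$ by (4), so errors of $2D^{-10}$ are negligible. If $N_*=N$, use Lemma 4(b) and Lemma 1(a).

Otherwise choose $\alpha\in(q,1)$ with $I(\alpha)>\iota$ and $\tau(\alpha)<\tau_\iota+\varepsilon$. Take all centers equal to $\bar\varphi$, and let $|z|^2=\lambda_\alpha>1$. In block $C$ of $\Phi_z$, change $x$ into $y$ one coordinate at a time, in increasing order. Before normalization, the change at $a\in C$ has squared norm at most
$$\lambda_\alpha\ell^{-2}(x_a-y_a)^2\prod_{b\in C\setminus a}h_b.$$
Here $h_b$ is $\eta$ plus the quantity (11), evaluated at $y_b$ for $b<a$ and at $x_b$ for $b>a$.

Both points are balanced, so the mean of $h$ on $\Gamma(a)$ is $1-q+q\lambda_\alpha+O(\eta)$. Cauchy–Schwarz over the at most $3L$ changes, followed by Lemma 1(d), gives
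$$\|\Phi_z(x)-\Phi_z(y)\|^2\le D^{-1+o(1)}|x-y|^2\,\big(1-q+q\lambda_\alpha+O(\eta)\big)^L.$$
By Cauchy's estimate, (12) and (4),
$$\Big\|\sum_{j>\alpha L}\big(\Phi^{(j)}(x)-\Phi^{(j)}(y)\big)\Big\|^2\le D^{-I(\alpha)+O(\eta)+o(1)}\,d(x,y)^2.$$
For small $\eta$ the factor is $o(D^{-\iota})$. Take $V$ from Lemma 4(a). ∎

**Lemma 6.** *Let $\epsilon\le1$, and let $w_1,\dots,w_n$ be unit vectors within $\epsilon/4$ of a subspace of dimension $k\ge1$. Suppose each $W(w_t)$ has conditional variance above $\epsilon^2$, given observations of $W(w_1),\dots,W(w_{t-1})$ with independent Gaussian noise of variance at most $\nu$. Then $n=O\big(k(1+\nu/\epsilon^2)\log(2/\epsilon)\big)$.*

*Proof.* Raising all noise variances to $\nu'=\nu+\epsilon^2$ preserves the hypothesis. Projection onto the subspace splits the Gram matrix $\mathbf G$ into two positive semidefinite parts. One has rank at most $k$ and trace at most $n$. The other has trace at most $n\epsilon^2/16$. The chain rule for Gaussian determinants gives
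$$\frac{n\epsilon^2}{2\nu'}\le\log\det(\mathrm{Id}+\mathbf G/\nu')\le k\log\Big(1+\frac n{k\nu'}\Big)+\frac{n\epsilon^2}{16\nu'}.$$
Thus $y=n\epsilon^2/(k\nu')$ satisfies $\frac7{16}y\le\log(1+y)+2\log(1/\epsilon)$, and $y=O(\log(2/\epsilon))$. ∎

Posterior variances depend only on the query locations and decrease with more data. So Lemma 6 applies along every run of the algorithm.

*Proof of Theorem 2.* By Theorem 1 it suffices to analyze Stages 2 and 3 run with the true graph.

**Stage 2.** A pair of queries provides an observation of $W((\Phi(x)-\Phi(y))/d(x,y))$ with noise variance at most $2\sigma^2D^8$. By Lemmas 5 and 6, the stage makes at most $N_*D^{-\omega(1)}$ queries.

These queries depend only on $\mathcal G$. Hence the final $\mu$ is a centered Gaussian process whose increments on $\mathcal X$ have variance at least $(1-D^{-\iota})d(x,y)^2$. Sudakov–Fernique gives
$$\mathbb Ef(\hat x)=\mathbb E\max_{\mathcal X}\mu\ge\sqrt{1-D^{-\iota}}\ \mathbb E\max_{\mathcal X}f\ge\mathbb E\max_{\mathcal X}f-D^{-\iota}F.$$
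By Markov's inequality and (10), w.h.p.
$$f(x^*)-f(\hat x)\le D^{1/2-\iota}\log D.\tag{13}$$
By (6), w.h.p. every query costs at most $2sF$, so Stages 1 and 2 cost $o(sN_*)$. This proves the case $\iota\le1$.

**Stage 3: correctness.** Let $\iota>1$. By (8) and (13), $|\hat x-x^*|^2\le D^{2-\iota+o(1)}$, so $x^*\in A_0$ w.h.p.

Given the history at the end of phase $i$, the process $f-\mu$ is centered Gaussian. Its standard deviations on $A_i$ are at most $2^{-i}$, and its increments are dominated by $d$. By (5), $\max_{A_i}|f-\mu|\le b_i2^{-i}$ except with probability $e^{-b_i^2/8}$. These probabilities sum to $o(1)$. By the elimination rule, w.h.p. for all $i\ge1$,
$$x^*\in A_i\qquad\text{and}\qquad f(x^*)-f(x)\le8b_i2^{-i}\ \text{ for all }x\in A_i.\tag{14}$$

**Phases with $2^{-i}>D^{-8}$.** Take centers $\psi_a=\varphi(\hat x_a)$ and a constant $\lambda$ with $\lambda^{-qL}\le D^{-20}$. For $x\in A_0$, the weights $h_a=(1+\sqrt\lambda\,|x_a-\hat x_a|/\ell)^2$ have mean $1+o(1)$. So Lemma 1(d) gives $\|\Phi_z(x)\|^2\le D^{o(1)}$ for $|z|^2=\lambda$.

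By Cauchy's estimate and Lemma 4(a) with $\alpha=q$, the set $\Phi(A_0)$ is within $D^{-9}$ of a subspace of dimension at most $N^{\tau_0+o(1)}$. By Lemma 6, these $O(\log D)$ phases make at most $N^{\tau_0+o(1)}$ queries. They cost $o(sN_*)$.

**Phases with $2^{-i}\le D^{-8}$.** By (8) and (14), $|x-x^*|^2\le D^2b_i2^{-i}$ on $A_i$. The third derivative of $\Phi$ in direction $w$ has squared norm $15\ell^{-6}M^{-1}\sum_C|w_C|^6\le15\ell^{-6}|w|^6$. So on $A_i$ the second-order Taylor polynomial of $\Phi$ at $x^*$ has error
$$O\big((D^2b_i2^{-i})^{3/2}\big)\le2^{-i}D^{-1/4+o(1)},$$
uniformly over these phases. This polynomial takes values in a space of dimension at most $(D+1)^2$. By Lemma 6, phase $i$ makes $O(D^2(i+1)(1+4^i/s^2))$ queries. By (14), the regret of these phases up to time $T$ is at most
$$sD^{O(1)}+O\Big(\sum_ib_i(i+1)\min\{sT2^{-i},\ D^22^i/s\}\Big).$$
The minimum equals $D\sqrt T$ at $2^i=s\sqrt T/D$ and decays geometrically on both sides. So the sum is $O(D^{3/2}\sqrt{T\log D}\,\log^{3/2}(2sT))$. Since $\log s=O(\log^2D)$, its contribution is at most $D^{3/2}\sqrt T\log^4(DT)$ for large $D$. All other costs total $o(sN_*)$. ∎

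## E Proof of Theorem 3

The main step shows that a subspace of dimension below the threshold is nearly orthogonal to $\Phi$ on almost every cell. Write $P_V$ for the orthogonal projection onto $V$.

**Lemma 7.** *Fix $0<\kappa'<\tau_0$. There are $\gamma,c_1>0$ such that the following holds for every large enough fixed $m$ and all large $D$. If $\dim V\le N^{\kappa'}$, then at most $m^De^{-2\gamma D}$ cells contain a point with $\|P_V\Phi(x)\|^2\ge D^{-c_1}$.*

*Proof.* Choose $\alpha\in(0,q)$ and $\zeta>0$ with $\kappa'<\tau(\alpha)-2\zeta$. Below we choose $\rho$ and $c_1$ in terms of $\alpha$ and $\zeta$, and then $\gamma$ and $m$ in terms of $\rho$.

Suppose more than $m^De^{-2\gamma D}$ cells contain such a point, and select one point in each. Let $Y\in[m]^D$ index a uniformly random one of these cells, and let $x$ be its selected point. We will approximate $\Phi(x)$ by a random vector $\Psi$ that has a small second moment in every direction.

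**Step 1: a martingale decomposition.** Let $\tilde\varphi(j)$ be the mean of $\varphi$ on the $j$th interval of length $1/m$. Define
$$\xi_a=\tilde\varphi(Y_a)-\mathbb E[\tilde\varphi(Y_a)\mid Y_{<a}],\qquad\chi_a=\varphi(x_a)-\bar\varphi-\xi_a.$$
The $\xi_a$ are martingale differences of norm at most $2$, and $\|\chi_a\|\le4$. Moreover, $\|\chi_a\|$ is at most $1/(m\ell)$ plus the $\ell_1$ distance between the conditional law of $Y_a$ given $Y_{<a}$ and the uniform law.

The relative entropy of $Y$ with respect to the uniform law on $[m]^D$ is at most $2\gamma D$. The chain rule and Pinsker's inequality give the first bound below, and orthogonality gives the second:
$$\mathbb E\,\frac1D\sum_a\|\chi_a\|\le\frac1{m\ell}+2\sqrt\gamma,\qquad\mathbb E\Big\|\frac1D\sum_a\xi_a\Big\|^2\le\frac4D.$$
Let $\mathcal E$ be the event that $\sum_a\|\chi_a\|\le\rho D$ and $\|\sum_a\xi_a\|\le\rho D$. For small $\gamma$ and large $m$, we have $\mathbb P(\mathcal E)\ge1/2$. On $\mathcal E$ we have $|\sum_ag(x_a)|\le2\rho D$, because $g(x_a)=\langle\bar\varphi,\xi_a+\chi_a\rangle$.

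**Step 2: the approximation.** Setting the irregular blocks to zero, define
$$Q(z,z')=M^{-1/2}\bigoplus_{C\text{ regular}}\bigotimes_{a\in C}(\bar\varphi+z\xi_a+z'\chi_a)=\sum_{j,k}z^jz'^kQ_{jk},\qquad\Psi=\sum_{j\ge\alpha L,\ k\le\zeta L}Q_{jk}.$$
By Lemma 1(a), $\|\Phi(x)-Q(1,1)\|\le D^{-\omega(1)}$.

Each factor equals $\bar\varphi+z(\varphi(x_a)-\bar\varphi)+(z'-z)\chi_a$. Apply Lemma 1(d) with $h_a$ equal to $\rho$ plus the squared norm of this factor. By (11), on $\mathcal E$ and for $|z|^2,|z'|^2\le2$,
$$\|Q(z,z')\|^2\le D^{o(1)}\big(1-q+q|z|^2+O(\rho)\big)^L.$$
Use Cauchy's estimate in both variables. First take $(|z|^2,|z'|^2)=(\lambda_\alpha,1)$, where now $\lambda_\alpha<1$, and then take $(1,2)$. With (12), this gives
$$\|Q_{jk}\|^2\le D^{O(\rho)+o(1)}\cdot\begin{cases}D^{-I(\alpha)}&\text{if }j<\alpha L,\\ 2^{-\zeta L}&\text{if }k>\zeta L.\end{cases}$$
There are $O(L^2)$ coefficients and $I(\alpha)>0$. So for small $\rho$ and $c_1$ we have $\|\Phi(x)-\Psi\|\le D^{-c_1}$ on $\mathcal E$. Every selected point has $\|P_V\Phi(x)\|\ge D^{-c_1/2}$, and therefore
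$$\mathbb E\|P_V\Psi\|^2\ge D^{-c_1}/8.\tag{15}$$

**Step 3: second moments.** Write $\xi_S=\bigotimes_{a\in S}\xi_a$, define $\chi_U$ likewise, and let a dot denote contraction. For any Hilbert space $\mathcal K$ and deterministic $u_S\in\mathcal H^{\otimes S}\otimes\mathcal K$,
$$\mathbb E\Big\|\sum_{|S|=j}u_S\cdot\xi_S\Big\|^2\le4^j\sum_{|S|=j}\|u_S\|^2.\tag{16}$$
To prove this, group the terms by $a=\max S$. The sum becomes $\sum_aG_a\cdot\xi_a$, where $G_a\in\mathcal H\otimes\mathcal K$ depends only on $Y_{<a}$. These terms are martingale differences, so the second moment is at most $4\sum_a\mathbb E\|G_a\|^2$. Each $G_a$ is a sum of the same form with $j-1$ in place of $j$, and induction gives (16).

Fix a unit vector $w=(w_C)_C$. Consider disjoint sets $S,U$ with $|S|\ge\alpha L$ and $|U|\le\zeta L$. For each regular maximal clique $C\supseteq S\cup U$, contract $w_C$ with $\bar\varphi$ at all positions outside $S\cup U$, and let $w_{S,U}$ be the sum of the results. By Cauchy–Schwarz and Lemma 1(c),
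$$\|w_{S,U}\|^2\le N^{1-\tau(\alpha)+o(1)}\sum_{C\supseteq S\cup U}\|w_C\|^2.$$
Each $C$ contains at most $3^{3L}=N^{o(1)}$ pairs $(S,U)$. Hence $\sum_{S,U}\|w_{S,U}\|^2\le N^{1-\tau(\alpha)+o(1)}$. Now
$$\langle w,\Psi\rangle=M^{-1/2}\sum_{|U|\le\zeta L}\ \sum_{\alpha L\le j\le3L}\Big\langle\sum_{|S|=j}w_{S,U}\cdot\xi_S,\ \chi_U\Big\rangle.$$
There are at most $N^{2\zeta+o(1)}$ pairs $(U,j)$, and $\|\chi_U\|\le4^{\zeta L}=N^{o(1)}$ always. Cauchy–Schwarz over these pairs, followed by (16) and $M=N^{1+o(1)}$, gives
$$\mathbb E\langle w,\Psi\rangle^2\le N^{2\zeta-\tau(\alpha)+o(1)}.$$
Summing over an orthonormal basis of $V$ yields $\mathbb E\|P_V\Psi\|^2\le N^{\kappa'+2\zeta-\tau(\alpha)+o(1)}=D^{-\omega(1)}$. This contradicts (15). ∎

*Proof of Theorem 3.* An algorithm with exact observations can simulate noise. After conditioning on its random seed, we may assume it is deterministic. Let $T=\lfloor N^\kappa\rfloor$ and choose $\kappa'\in(\kappa,\tau_0)$. Take $\gamma$ and $c_1$ from Lemma 7, take $m$ large enough for Lemmas 3 and 7, and take $u$ from Lemma 3.

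Let $V_t$ be spanned by $\Phi$ and its first and second derivatives at $x_1,\dots,x_t$, with $V_0=\{0\}$. This space is determined by the first $t-1$ observations, and $\dim V_T\le(D+1)^2T\le N^{\kappa'}$. The first $t$ observations reveal $W$ on $V_t$. Given them, $W$ is still isonormal on $V_t^\perp$. Let $\mu_t$ be the posterior mean of $f$, and put $J_t(x)=\|P_{V_t}\Phi(x)\|^2$.

For a cell $B$, let $t_B$ be the first time at which $\max_BJ_t\ge D^{-c_1}$. Call $B$ *reached* if $t_B\le T$. By Lemma 7, on every run at most $m^De^{-2\gamma D}$ cells are reached. Every query lies in a reached cell, since $J_t(x_t)=1$. We bound $f$ on each reached cell by splitting it into $\mu_{t_B-1}$ and a residual.

**The posterior mean.** For fixed $x$, the increment $\mu_t(x)-\mu_{t-1}(x)$ is conditionally centered Gaussian with predictable variance $J_t(x)-J_{t-1}(x)$. So $\exp(\lambda\mu_t(x)-\lambda^2J_t(x)/2)$ is a martingale. Put $y=2\sqrt{D^{1-c_1}\log D}$. The maximal inequality with $\lambda=yD^{c_1}$ gives
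$$\mathbb P\big(\exists t:\ J_t(x)\le D^{-c_1},\ \mu_t(x)\ge y\big)\le D^{-2D}.$$
Take a union bound over the $(mD+1)^D$ points of the grid of mesh $1/(mD)$. W.h.p., $\mu_{t_B-1}\le y$ at all grid points of all reached cells $B$.

**The residual.** For a fixed subspace $V$, write $f=W(P_{V^\perp}\Phi)+W(P_V\Phi)$ as a sum of independent processes. At a maximizer of the first on $B$, the second is nonnegative with conditional probability at least $1/2$. Hence
$$\mathbb P\big(\max\nolimits_BW(P_{V^\perp}\Phi)>u\big)\le2\,\mathbb P(\max\nolimits_Bf>u)\le2m^{-D}e^{\gamma D}.$$
The event $\{t_B=t\}$ is determined by the first $t-1$ observations. Conditioning on them gives
$$\sum_B\sum_{t\le T}\mathbb P\big(t_B=t,\ \max\nolimits_B(f-\mu_{t-1})>u\big)\le2m^{-D}e^{\gamma D}\,\mathbb E\,\#\{\text{reached cells}\}\le2e^{-\gamma D}.$$

**Conclusion.** By these two bounds and (7), w.h.p. $f\le u+y+1$ on every reached cell, and hence at every query. By Lemma 3, w.h.p. $f(x^*)\ge u+\gamma D/(8F)$. The quantity $D/F$ has order $\sqrt{D/\log L}$, and $y+1=o(D/F)$. Multiplying by $s$ proves the theorem. ∎
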